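# Polynomial-Time Matrix-Weighted Consensus with Random Weights above the Tree-Packing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convergence time of matrix-weighted consensus for $n$ agents in $\mathbb R^d$ on a fixed undirected graph. The weights are independent, bounded, possibly singular random matrices that satisfy an anti-concentration condition with constant $K$. Uniform random projections and random perturbations of arbitrary low-rank weights are covered. Count each edge as often as its rank. It is known that generic weights give a consensus exactly when the graph packs $d$ spanning trees. We prove that on every graph that fractionally packs $(1+\varepsilon)d$ spanning trees, the convergence time is polynomial in the size of the network with high probability, with exponent $O(\varepsilon^{-1}\log(2dK/\varepsilon))$. For fixed $d\ge2$, small $\varepsilon$ and $K\ge1/\varepsilon$, this exponent is optimal up to a constant factor. Without a fixed surplus $\varepsilon$, the time can be exponential. For uniform rank-one weights and $d\ge2$, the least edge connectivity that guarantees polynomial time is $2d+1$, whereas $2d$ guarantees a consensus. Applications to clustered consensus and to formations of rigid bodies are given.

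## I. Introduction

The classical consensus algorithm converges on every connected graph [1], and it does so in polynomial time. With unit weights, its rate is at least $1/n^2$ [2]. A single graph condition thus settles both whether the agents agree and how long they may need.

Trinh and Ahn [3] proposed the matrix-weighted protocol

$$\dot x_i=\sum_{j\in\mathcal N_i}A_{ij}(x_j-x_i),\qquad i=1,\dots,n, \tag{1}$$

where $x_i\in\mathbb R^d$ and the weights $A_{ij}=A_{ji}$ are positive semidefinite. They identified the Laplacian eigenvalue $\lambda_{d+1}$ as the convergence rate, and sought the graph condition that replaces connectedness. Their test merges clusters by comparing null spaces along paths. Pan et al. [4] recently gave an iterated test of this kind. Neither test bounds the rate, and neither certifies a simple graph with generic rank-one weights when $d\ge2$ (Remark 1).

For generic weights, the qualitative question has an answer in rigidity theory. By the work of Tay [5] and of White and Whiteley [6], $\lambda_{d+1}>0$ exactly when there are $d$ edge-disjoint spanning trees, each edge being counted as often as its rank. This is the closest earlier result. It shows that a determinant is nonzero, which leaves room for exponentially slow convergence.

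Existing quantitative results need more structure. The rigidity eigenvalue of [7], [8] is optimized over the geometry, and [8] constructs $(2d+1)$-regular graphs on which it is bounded below. Matrix concentration [9] applies when all edges have effective resistance $O(1/\log n)$, which excludes bounded degrees. The singular value bounds of [10], [11] for structured random matrices assume density or expansion-like properties. The bound of [12] allows general patterns in shifted square matrices, but is not polynomial for sparse ones. We know of no earlier polynomial bound on the convergence time of (1) with random singular weights that holds for all graphs of a given constant edge connectivity.

Here we show that any fixed surplus over the tree-packing threshold gives such a bound. Let $\sigma$ be the fractional tree-packing number, and let $M$ be the number of edges, both counted with multiplicity. Suppose that the weights are independent and spread with constant $K$ (Definition 2), and that $\sigma\ge(1+\varepsilon)d$ with $0<\varepsilon\le1$. We prove that, with probability at least $1-\beta$,

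$$\lambda_{d+1}\ \ge\ \frac1{n^2}\Big(\frac{\beta}{32M^2}\Big)^{\alpha},\qquad \alpha=\frac{240}{\varepsilon}\log\frac{27dK}{\varepsilon}. \tag{2}$$

Nothing is assumed about degrees, diameter or expansion, and no edge needs to be positive definite. We then construct networks showing that the surplus is needed. For fixed $d\ge2$, small $\varepsilon$ and large $K$, they also show that the exponent must be at least of order $\varepsilon^{-1}\log K$.

Section II describes the model and recalls the qualitative threshold. Section III proves (2), and Section IV constructs the slow networks. Two applications follow in Section V, and Section VI lists open problems.

### A. Notations

We write $|z|$ for the Euclidean norm and $\|z\|$ for the maximum norm, and set $\langle z\rangle=\max\{1,\|z\|\}$. The standard basis of $\mathbb R^d$ is $\mathbf e_1,\dots,\mathbf e_d$. Logarithms are natural, and $\log_+a=\max\{0,\log a\}$.

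## II. Preliminaries and Problem Formulation

### A. Matrix-Weighted Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $n\ge2$ vertices. Parallel edges are allowed, and their weights add in (1). Orient the edges arbitrarily. For $x\in(\mathbb R^d)^n$ and $e=(i,j)$, put $x_e=x_j-x_i$. Each edge has a symmetric weight $A_e\succeq0$. Protocol (1) is $\dot x=-Lx$, where $L$ is the symmetric matrix with

$$x^TLx=\sum_{e\in\mathcal E}|A_e^{1/2}x_e|^2 .$$

The consensus space $\mathcal R=\{x:x_1=\dots=x_n\}$ lies in the null space of $L$, and

$$\lambda_{d+1}=\min_{x\notin\mathcal R}\frac{x^TLx}{\operatorname{dist}(x,\mathcal R)^2}. \tag{3}$$

If $x^*$ is the average consensus state, then $|x(t)-x^*|\le\exp(-\lambda_{d+1}t)\,|x(0)-x^*|$, with equality for some $x(0)\notin\mathcal R$. We call $1/\lambda_{d+1}$ the *convergence time*.

We compare $L$ with the unit-weight Laplacian through

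$$\gamma=\min_{x\notin\mathcal R}\frac{x^TLx}{\sum_e|x_e|^2}.$$

If $\lambda_2(\mathcal G)$ is the ordinary algebraic connectivity, then by [2]

$$\lambda_{d+1}\ge\gamma\,\lambda_2(\mathcal G)\ge\gamma/n^2. \tag{4}$$

Each edge also has an integer *capacity* $r_e\ge1$, which in the main examples is the rank of $A_e$. Put $r(F)=\sum_{e\in F}r_e$ and $M=r(\mathcal E)$.

**Definition 1 (Strength).** The strength of $\mathcal G$ is

$$\sigma=\min_{\mathcal P}\frac{r(\text{edges joining different parts of }\mathcal P)}{|\mathcal P|-1},$$

where $\mathcal P$ ranges over the partitions of $\mathcal V$ into at least two parts.

By the theorem of Nash-Williams and Tutte [13], [14], the multigraph with $r_e$ copies of each edge $e$ has $k$ edge-disjoint spanning trees if and only if $\sigma\ge k$. The strength is the fractional tree-packing number, and it is computable in polynomial time [15].

The next lemma is known [5], [6]. We recall its short proof.

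**Lemma 1 (Generic consensus).** *Let $A_e=C_e^TC_e$ with $C_e\in\mathbb R^{r_e\times d}$. If $\sigma<d$, then $\lambda_{d+1}=0$ for all $(C_e)$. If $\sigma\ge d$, then $\lambda_{d+1}>0$ for almost all $(C_e)$.*

*Proof.* If $\sigma<d$, some partition into $p$ parts has crossing capacity less than $d(p-1)$. The states that are constant on its parts form a space of dimension $dp$. The equations $C_ex_e=0$ leave a subspace of dimension greater than $d$.

If $\sigma\ge d$, identify the rows of $C_e$ with the copies of $e$ and choose $d$ disjoint spanning trees. Set the rows in the $j$th tree equal to $\mathbf e_j^T$. The equations $C_ex_e=0$ then force $x\in\mathcal R$. Hence some minor of order $d(n-1)$ of this system is a nonzero polynomial in $(C_e)$. ∎

**Remark 1.** The path test of [3] is written with the union of the null spaces along a path. An equilibrium difference is only forced to lie in their sum, so we read the union as a sum. Take $d\ge2$ and a simple graph whose weights have rank one and distinct null spaces. The sum is $\mathbb R^d$ along every path with at least two edges. The test therefore merges no two vertices, and the iteration of [4] changes nothing. Yet the complete graph on $2d$ vertices has strength $d$, and reaches a consensus for almost all such weights. Thus the spanning-cluster condition of [3] is not necessary.

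**Lemma 2 (Greedy trees).** *Order the edges, and let $\mathcal T$ be the spanning tree obtained by accepting each edge in turn unless it closes a cycle. If the numbers $h_e\ge0$ are nondecreasing in this order, then*

$$\sum_{e\in\mathcal E}r_eh_e\ \ge\ \sigma\sum_{e\in\mathcal T}h_e .$$

*Proof.* For $u\ge0$, let the graph with edge set $\{e:h_e\le u\}$ have $p(u)$ components. Exactly $p(u)-1$ edges of $\mathcal T$ have $h_e>u$. Every edge between two components has $h_e>u$, so $r(\{e:h_e>u\})\ge\sigma(p(u)-1)$. Integrate over $u$. ∎

### B. Random Matrix Weights

**Definition 2 (Spread weight).** Let $K\ge1$. A random symmetric matrix $A$ with $0\preceq A\preceq I_d$ is *$(r,K)$-spread* if

$$\mathbb P\big(|A^{1/2}v|\le t\big)\le(Kt)^r\qquad\text{for all }t>0\text{ and all }v\text{ with }|v|=1.$$

**Example 1.**

(a) *Uniform weights.* Let $A$ project onto a uniformly random subspace of dimension $r<d$. Then $|Av|^2$ has the $\mathrm{Beta}(r/2,(d-r)/2)$ law, so $A$ is $(r,K)$-spread with $K$ depending only on $d$. Its null space is distributed as that of a Gaussian $r\times d$ matrix, so Lemma 1 applies as well.

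(b) *Perturbed weights.* Let $C^0$ be any $r\times d$ matrix with $r\le d$ and operator norm at most $1/2$. Let $0<\eta\le1/(2d)$, and let $\Xi$ have independent entries uniform on $[-1,1]$. Put $C=C^0+\eta\Xi$ and $A=C^TC$, so that $A\preceq I_d$. A unit vector $v$ has a coordinate of modulus at least $d^{-1/2}$. The entries of $Cv$ are therefore independent with densities at most $\sqrt d/(2\eta)$. Hence $A$ is $(r,\sqrt d/\eta)$-spread. This is a smoothed model in the sense of Spielman and Teng [16], since the nominal matrices $C^0$ may be chosen adversarially.

(c) *Positive definite weights.* A deterministic $A$ with $K^{-2}I_d\preceq A\preceq I_d$ is $(r,K)$-spread for every $r$.

These types may be mixed in one network. Our problem is to bound $\gamma$ under the following hypothesis.

**Assumption 1.** The weights are independent, each $A_e$ is $(r_e,K)$-spread, and $\sigma\ge(1+\varepsilon)d$ for some $0<\varepsilon\le1$.

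## III. Condition for Reaching a Consensus in Polynomial Time

Assumption 1 is in force throughout this section. We attach to the weights a heavy-tailed random state $y$, which must often be large if $L$ has a slow mode. We then show that $y$ is rarely large, by comparing it with the state obtained by folding all agents into one cube.

The comparison follows the pattern of a Peierls argument [17]. Exponents below one keep negative moments finite, as in the fractional moment method [18]. The randomly shifted grid is a standard device in geometric algorithms, see [19].

Set

$$\theta=1-\frac\varepsilon4,\qquad\theta'=\theta-\frac\varepsilon8,\qquad B=\frac{4\sqrt d\,K}{\varepsilon},\qquad\Lambda=\log\frac{27dK}{\varepsilon},\qquad\delta=\frac{\varepsilon}{120\Lambda}.$$

Then $\alpha=2/\delta$ in (2), and

$$\theta\sigma\ge d(1+\varepsilon/2),\qquad\theta'\sigma\ge d(1+\varepsilon/4). \tag{5}$$

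Let $\mathcal Y=\{y\in(\mathbb R^d)^n:y_1=0\}$, with Lebesgue measure. For $z\in\mathbb R^d$, define

$$\varphi_e(z)=\max\big\{1,\ |A_e^{1/2}z|/\sqrt d\big\}^{-\theta r_e},\qquad\psi_e(z)=\langle z\rangle^{-\theta r_e}.$$

The function $\varphi_e$ is random, while $\psi_e$ is not. Put

$$Z=\int_{\mathcal Y}\prod_e\varphi_e(y_e)\,dy,\qquad\mu_A(dy)=\frac1Z\prod_e\varphi_e(y_e)\,dy,\qquad f(y)=\mathbb E\Big[\frac1Z\prod_e\varphi_e(y_e)\Big].$$

Here $\mathbb E$ averages over the weights. We write $\mathbb E_f$ for integration against $f(y)\,dy$.

**Lemma 3 (The auxiliary state).** *For every $e$ and $z$,*

$$\psi_e(z)\le\varphi_e(z),\qquad\mathbb E\,\varphi_e(z)\le B^{r_e}\psi_e(z). \tag{6}$$

*Moreover, $0<Z<\infty$ almost surely, $f$ is a finite positive probability density, and $\mathbb E_f\langle y_e\rangle^\delta<\infty$ for every $e$.*

*Proof.* The first inequality follows from $|A_e^{1/2}z|\le|z|\le\sqrt d\,\|z\|$. The second is trivial when $\|z\|\le1$. Otherwise let $U=(K|A_e^{1/2}z|/|z|)^{r_e}$. Then $\mathbb P(U\le u)\le u$, so $\mathbb E\,U^{-\theta}\le1/(1-\theta)=4/\varepsilon$. Therefore

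$$\mathbb E\,\varphi_e(z)\le\frac4\varepsilon\Big(\frac{\sqrt d\,K}{|z|}\Big)^{\theta r_e}\le B^{r_e}\psi_e(z).$$

Let $\Psi(y)=\prod_e\psi_e(y_e)$. Apply Lemma 2 with $h_e=\log\langle y_e\rangle$. Every spanning tree $\mathcal T$ satisfies $\max_e\langle y_e\rangle\le n\prod_{e\in\mathcal T}\langle y_e\rangle$, so

$$\Psi(y)\max_e\langle y_e\rangle^\delta\le n^\delta\sum_{\mathcal T}\prod_{e\in\mathcal T}\langle y_e\rangle^{-\theta\sigma+\delta}.$$

The differences along a spanning tree are linear coordinates on $\mathcal Y$, and $\theta\sigma-\delta>d$ by (5). The right side is thus integrable. By (6), we have $Z\ge\int\Psi>0$, $\ \mathbb EZ\le B^M\int\Psi<\infty$, and $f\le B^M\Psi/\int\Psi$. The claims follow. ∎

The normalization $Z$ depends on the whole network. The next lemma shows that changing $y$ on a set of edges nevertheless has a cost that involves only those edges.

**Lemma 4 (Local comparison).** *Let $F\subseteq\mathcal E$, and let $y,z\in\mathcal Y$ satisfy $y_e=z_e$ for all $e\notin F$. Then*

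$$\frac{f(z)}{f(y)}\ \ge\ B^{-2r(F)}\prod_{e\in F}\Big(\frac{\langle y_e\rangle}{\langle z_e\rangle}\Big)^{\theta r_e}.$$

*Proof.* Let $\mathbb E^F$ average over the weights in $F$ only. The quantity

$$Z_F=\int_{\mathcal Y}\prod_{e\in F}\psi_e(x_e)\prod_{e\notin F}\varphi_e(x_e)\,dx$$

does not depend on those weights. By (6) and independence, $Z\ge Z_F$ and $\mathbb E^FZ\le B^{r(F)}Z_F$. Jensen's inequality gives $\mathbb E^F(1/Z)\ge B^{-r(F)}/Z_F$.

The number $W=\mathbb E\big[Z_F^{-1}\prod_{e\notin F}\varphi_e(y_e)\big]$ is positive and finite, and it is unchanged when $y$ is replaced by $z$. Using $1/Z\le1/Z_F$ and the second part of (6), we get

$$f(y)\le B^{r(F)}\,W\prod_{e\in F}\psi_e(y_e).$$

Using the first part of (6) and then the bound on $\mathbb E^F(1/Z)$, we get

$$f(z)\ge B^{-r(F)}\,W\prod_{e\in F}\psi_e(z_e).$$

Divide the two inequalities. ∎

For $k\in(\mathbb Z^d)^n$ with $k_1=0$, let $F(k)=\{e:k_e\ne0\}$.

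**Lemma 5 (Counting integer states).** *For every $F\subseteq\mathcal E$,*

$$\sum_{k:\,F(k)=F}\ \prod_{e\in F}\|k_e\|^{-\theta'r_e}\le(30/\varepsilon)^{r(F)}.$$

*Proof.* Given $k$, order the edges by $\|k_e\|$, breaking ties in a fixed way. Let $\mathcal T$ be the greedy tree, and put $J=\mathcal T\cap F$. Lemma 2, applied to the indicator of $F$, gives $|J|\le r(F)/d$. Applied to $h_e=\log\langle k_e\rangle$ and combined with (5), it gives

$$\prod_{e\in F}\|k_e\|^{-\theta'r_e}\le\prod_{e\in J}\|k_e\|^{-d(1+\varepsilon/4)}.$$

For fixed $F$, the set $J$ and the values $(k_e)_{e\in J}$ determine $k$. Indeed, $k_e=0$ outside $F$, and $J\cup(\mathcal E\setminus F)$ contains a spanning tree.

At most $d\,3^dj^{d-1}$ vectors in $\mathbb Z^d$ have maximum norm $j\ge1$. Hence

$$\sum_{v\in\mathbb Z^d\setminus\{0\}}\|v\|^{-d(1+\varepsilon/4)}\le d\,3^d\Big(1+\frac4{d\varepsilon}\Big)\le(15/\varepsilon)^d.$$

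Each $J$ therefore contributes at most $(15/\varepsilon)^{r(F)}$. There are at most $2^{r(F)}$ choices of $J$. ∎

**Lemma 6 (Folding inequality).** *For every $s\ge1$,*

$$\sum_er_e\,\mathbb E_f\log_+\frac{\langle y_e\rangle}{s}\ \le\ \frac{24\Lambda}{\varepsilon}\sum_er_e\,\mathbb E_f\min\Big\{1,\frac{d\langle y_e\rangle}{s}\Big\}^{1/2}. \tag{7}$$

*Proof.* Fix a shift $\omega\in[0,s)^d$, and let $Q=[0,s)^d-\omega$. Every $y\in\mathcal Y$ can be written uniquely as

$$y=z+sk,\qquad z_i\in Q,\quad k_i\in\mathbb Z^d.$$

Since $0\in Q$, we have $z_1=k_1=0$. Also $\langle z_e\rangle\le s$ for all $e$, and $z_e=y_e$ for $e\notin F(k)$.

*Step 1: a second density.* Define

$$g(z,k)=\prod_{e\in F(k)}\Big[\frac{\varepsilon}{30}\Big(\frac{\langle z_e\rangle}{s}\Big)^{\theta}\|k_e\|^{-\theta'}\Big]^{r_e},\qquad N(z)=\sum_e\Big(\frac{\langle z_e\rangle}{s}\Big)^{1/2}.$$

By Lemma 5 and $\theta r_e\ge1/2$,

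$$\sum_kg(z,k)\le\sum_{F\subseteq\mathcal E}\ \prod_{e\in F}\Big(\frac{\langle z_e\rangle}{s}\Big)^{1/2}\le\exp N(z).$$

Consequently $\tilde f(y)=f(z)\,g(z,k)\exp(-N(z))$ satisfies

$$\int_{\mathcal Y}\tilde f(y)\,dy\le\int_{\{0\}\times Q^{n-1}}f(z)\,dz\le1.$$

Jensen's inequality yields

$$\mathbb E_f\log(\tilde f/f)\le0. \tag{8}$$

*Step 2: a pointwise bound.* Write $F=F(k)$ and $w_e=\langle y_e\rangle/s$. When Lemma 4 is inserted into the definition of $\tilde f$, the factors $\langle z_e\rangle^{\theta r_e}$ cancel:

$$\log\frac{\tilde f(y)}{f(y)}\ge\sum_{e\in F}r_e\Big[\theta\log w_e-\theta'\log\|k_e\|-\log\frac{30B^2}{\varepsilon}\Big]-N(z).$$

We use three facts:

- $\|k_e\|\le w_e+1\le2\max\{1,w_e\}$;
- every edge with $w_e>1$ belongs to $F$;
- $N(z)\le|F|+\sum_e\min\{1,w_e\}^{1/2}$.

Since $\theta-\theta'=\varepsilon/8$, they give

$$\log\frac{\tilde f(y)}{f(y)}\ge\frac\varepsilon8\sum_er_e\log_+w_e-\sum_er_eH_e, \tag{9}$$

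where

$$H_e=\mathbf 1_{\{e\in F\}}\Big(1+\log\frac{60B^2}{\varepsilon}+\log_+\frac1{w_e}\Big)+\min\{1,w_e\}^{1/2}.$$

The right side of (9) is integrable, by Lemma 3 and because $w_e\ge1/s$.

*Step 3: averaging the shift.* Let $\omega$ be uniform on $[0,s)^d$, and put $\rho_e=\min\{1,dw_e\}$. For fixed $y$, each coordinate of the grid separates the two ends of $e$ with probability at most $\|y_e\|/s$. Thus $e\in F$ with probability at most $\rho_e$.

We also have $\log_+(1/w_e)\le\log d+\log(1/\rho_e)$ and $\rho_e\log(1/\rho_e)\le\rho_e^{1/2}$. The average of $H_e$ over $\omega$ is therefore at most

$$\rho_e^{1/2}\Big(3+\log\frac{60dB^2}{\varepsilon}\Big)=\rho_e^{1/2}\Big(3+\log\frac{960d^2K^2}{\varepsilon^3}\Big)\le3\Lambda\,\rho_e^{1/2}.$$

Combine (8) and (9), and average over $\omega$. This gives (7). ∎

**Lemma 7 (Moment bound).** $\ \sum_er_e\,\mathbb E_f\langle y_e\rangle^\delta\le4M$.

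*Proof.* For $X\ge1$,

$$\delta^2\int_1^\infty\log_+(X/s)\,s^{\delta-1}ds=X^\delta-1-\log X^\delta\ge\tfrac12X^\delta-1,$$

and

$$\delta^2\int_0^\infty\min\{1,dX/s\}^{1/2}s^{\delta-1}ds=\frac{\delta\,d^\delta}{1-2\delta}X^\delta\le\tfrac54\,\delta X^\delta.$$

The last step uses $\delta\le1/360$ and $\delta\log d\le1/120$.

Let $S$ be the sum in the statement. Multiply (7) by $\delta^2s^{\delta-1}$ and integrate over $s\ge1$. Since $24\Lambda\delta/\varepsilon=1/5$, we obtain $S/2-M\le S/4$. By Lemma 3, $S$ is finite, so $S\le4M$. ∎

The main result follows by testing $\mu_A$ against a slow mode.

**Theorem 1 (Polynomial convergence time).** *Under Assumption 1, with $\alpha=240\,\varepsilon^{-1}\log(27dK/\varepsilon)$,*

$$\mathbb P(\gamma\le t)\le32M^2\,t^{1/\alpha}\qquad\text{for all }t>0. \tag{10}$$

*Hence, for $0<\beta<1$, with probability at least $1-\beta$ protocol (1) reaches the average consensus from every initial state, at rate*

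$$\lambda_{d+1}\ \ge\ \Big(\frac{\beta}{32M^2}\Big)^{\alpha}\lambda_2(\mathcal G)\ \ge\ \frac1{n^2}\Big(\frac{\beta}{32M^2}\Big)^{\alpha}.$$

*Proof.* Put $R=(4M^3t)^{-1/2}$ and $\mathcal S=\{y\in\mathcal Y:\|y_e\|<R\text{ for all }e\}$.

Fix weights with $\gamma\le t$ and $Z<\infty$. Choose $v\in\mathcal Y$ attaining $\gamma$, scaled so that $\max_e\|v_e\|=2R$. Then $v^TLv\le4dMR^2t$. The function $a\mapsto\log\max\{1,a\}$ is $1$-Lipschitz. Translation by $v$ therefore changes the logarithm of the density of $\mu_A$ by at most

$$\sum_e\frac{r_e|A_e^{1/2}v_e|}{\sqrt d}\le M\sqrt{\frac{v^TLv}{d}}\le2RM^{3/2}\sqrt t=1.$$

It follows that $\mu_A(\mathcal S+v)\ge\mu_A(\mathcal S)/3$. The sets $\mathcal S$ and $\mathcal S+v$ are disjoint, so $\mu_A(\mathcal Y\setminus\mathcal S)\ge1/4$.

The average of $\mu_A$ over the weights has density $f$. Markov's inequality and Lemma 7 give

$$\mathbb P(\gamma\le t)\le4\int_{\mathcal Y\setminus\mathcal S}f\le16MR^{-\delta}=16M(4M^3t)^{1/\alpha}.$$

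Since $\alpha\ge3$, this proves (10). Take $t=(\beta/32M^2)^\alpha$ and use (4) for the last claim. ∎

**Remark 2.** On a simple graph with $r_e\le d$, we have $M\le dn^2$. For fixed $d$, $K$ and $\varepsilon$, the convergence time is then $n^{O(1)}$ with probability at least $1-1/n$. In Example 1(b) this holds for all nominal weights, including those that give no consensus. For fixed $d$ and $\varepsilon$, perturbations of size $\eta=n^{-O(1)}$ still give time $\exp(O(\log^2n))$.

## IV. Slow Consensus Phenomena near the Threshold

This section shows that the surplus in Assumption 1 is needed, and that the exponent has the right order when $K\ge1/\varepsilon$. Both constructions use chains that transmit a displacement with geometric decay. Such chains are familiar from isostatic lattices [20], and tree-shaped test vectors for sparse matrices appear in [21].

We use the following consequence of (3):

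$$\lambda_{d+1}\le2\,x^TLx\qquad\text{whenever }|x_i-x_j|\ge1\text{ for some }i,j. \tag{11}$$

**Theorem 2 (Slow perturbed networks).** *Let $d\ge2$ and $K\ge128d^3$, and let $k,\ell\ge1$ be integers. There is a network with independent $(1,K)$-spread rank-one weights, of the type in Example 1(b), such that*

$$n=(2^{k+1}-2)\ell-2^k+2,\qquad M\le(d+1)n,\qquad\sigma\ge d+\frac1{3\ell},$$

*and $\lambda_{d+1}\le K^{-k\ell}$ for every realization of the weights.*

*Proof.* Take a complete binary tree of depth $k$, and replace each edge by a path of $\ell$ edges. Merge all leaves into one vertex, the *hub*. Join every other vertex to the hub by $d-1$ further edges, its *spokes*. All capacities are one. The claims on $n$ and $M$ follow by counting.

*Strength.* Let $U$ be a set of non-hub vertices, and let $U'$ be a component of the forest induced on $U$. Suppose that $U'$ has $b$ vertices with two children. Its vertices then have $|U'|+b$ edges to their children.

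If $b\ge1$, every vertex of $U'$ lies on one of the at most $3b$ paths ending at these $b$ vertices, so $|U'|\le3b\ell$. If $b=0$, then $|U'|<\ell$, and the top vertex of $U'$ has one more edge, to its parent. Different components meet disjoint sets of edges. Thus at least $(1+\frac1{3\ell})|U|$ tree edges meet $U$.

Now take a partition into $p+1$ parts, and let $U$ be the union of the $p$ parts that miss the hub. At most $|U|-p$ tree edges lie inside these parts. The number of crossing edges is therefore at least

$$(d-1)|U|+\Big(1+\frac1{3\ell}\Big)|U|-(|U|-p)\ \ge\ \Big(d+\frac1{3\ell}\Big)p .$$

*Weights.* Measure depth in the subdivided tree. Let $j(h)=1$ for even $h$ and $j(h)=2$ for odd $h$. A tree edge from depth $h-1$ to depth $h$ has nominal row $\frac12\mathbf e_{j(h)}^T$. The spokes of a vertex at depth $h$ have nominal rows $\frac12\mathbf e_j^T$ with $j\ne j(h)$. Perturb all rows as in Example 1(b), with $\eta=\sqrt d/K$. Note that $d\eta\le1/4$.

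*A slow state.* Give the hub the state $0$. Give the root a state of maximum norm one that is annihilated by its $d-1$ spoke rows. We proceed down the tree, keeping each state annihilated by the spoke rows of its vertex.

Suppose that $x_u$ has been chosen, and let $c^T$ be the row of the edge from $u$ to a child $v$. One spoke of $u$ has the same nominal row as this edge, and its row annihilates $x_u$. Hence

$$|c^Tx_u|\le2d\eta\,\|x_u\|. \tag{12}$$

If $v$ is not the hub, choose $x_v$ so that its spoke rows annihilate it and $c^Tx_v=c^Tx_u$. Suitably ordered, these $d$ rows form a matrix that differs from $\frac12I_d$ by at most $\eta$ in each entry. The solution therefore exists, and

$$\|x_v\|\le4|c^Tx_u|\le8d\eta\,\|x_u\|.$$

Only the $2^k$ tree edges that end at the hub contribute to $x^TLx$. By (12), each contributes at most $(8d\eta)^{2k\ell}/16$. Then (11) gives

$$\lambda_{d+1}\le2^k(8d\eta)^{2k\ell}\le(128d^3/K^2)^{k\ell}\le K^{-k\ell}.\qquad∎$$

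**Corollary 1.** *Let $d\ge2$ and $K\ge128d^3$.*

*(i) For $0<\varepsilon\le1/(3d)$, there are arbitrarily large networks that satisfy Assumption 1, have $M\le(d+1)n$, and always have convergence time at least $n^{(\log K)/(12d\varepsilon)}$.*

*(ii) For every even $n$, there is a network with independent $(1,K)$-spread weights and $\sigma>d$ that almost surely reaches a consensus, but always has convergence time at least $K^{n/2}$.*

*Proof.* For (i), take $\ell=\lfloor1/(3d\varepsilon)\rfloor\ge1/(6d\varepsilon)$. For large $k$ we have $n\le4^k$, so $k\ge\frac12\log n$. For (ii), take $k=1$ and $\ell=n/2$, and use Lemma 1. ∎

For fixed $d\ge2$, $\varepsilon\le1/(3d)$ and $K\ge\max\{128d^3,1/\varepsilon\}$, Theorem 1 and Corollary 1 determine the worst-case convergence time, as $M\to\infty$, to be

$$M^{\Theta(\varepsilon^{-1}\log K)}.$$

The networks of Theorem 2 have adversarial nominal weights. The surplus is needed for uniform weights too.

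**Theorem 3 (Slow uniform networks).** *Let $d\ge2$ and $0<a<1/2$. For odd $n\ge5$, join each $i\in\mathbb Z_n$ to $i+1$ by $d-1$ parallel edges and to $i+2$ by one chord. This graph is $2d$-edge-connected. With independent uniform rank-one weights,*

$$\mathbb P\big(0<\lambda_{d+1}\le\exp(-n^a)\big)\to1\qquad\text{as }n\to\infty.$$

*Proof.* The graph is a union of $d$ edge-disjoint Hamiltonian cycles. It is thus $2d$-edge-connected and has $\sigma\ge d$. By Lemma 1, $\lambda_{d+1}>0$ almost surely.

Let the unit vector $g_i$ span the common null space of the edges from $i$ to $i+1$. Let $c_ic_i^T$ be the weight of the chord from $i$ to $i+2$. Any numbers $t_i$ with $\sum_it_ig_i=0$ define a state with $x_{i+1}-x_i=t_ig_i$. For this state,

$$x^TLx=\sum_{i\in\mathbb Z_n}\big(t_i\,c_i^Tg_i+t_{i+1}\,c_i^Tg_{i+1}\big)^2. \tag{13}$$

Define $\tau_1=1$ and $\tau_{i+1}=-\tau_i\,c_i^Tg_i/c_i^Tg_{i+1}$ for $i<n$. The lines spanned by $g_1,c_1,g_2,c_2,\dots$ are independent and uniform. By rotation invariance, the absolute inner products of consecutive vectors in this list are independent and identically distributed. Hence $\log|\tau_i|$ is a random walk with symmetric steps of finite positive variance.

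Put $\ell=\lceil n^{2a}\rceil$, and choose $\lfloor n/(2\ell+1)\rfloor$ disjoint intervals $[i-\ell,i+\ell]$ in $[1,n]$. Call such an interval a *peak* if both $|\tau_{i-\ell}|$ and $|\tau_{i+\ell}|$ are at most $\exp(-n^a)|\tau_i|$. These events are independent. By the central limit theorem, their probabilities are bounded away from zero. So there are at least $d+1$ peaks with probability tending to one.

For each of $d+1$ peaks, take the sequence that equals $\tau/\tau_i$ on its interval and vanishes elsewhere. It makes at most two of the brackets in (13) nonzero, each of modulus at most $\exp(-n^a)$. Some linear combination $t$ of these sequences, with largest coefficient of modulus one, satisfies the $d$ equations $\sum_it_ig_i=0$. This combination has $|t_i|=1$ for some $i$. By (11) and (13),

$$\lambda_{d+1}\le8(d+1)^2\exp(-2n^a),$$

which is at most $\exp(-n^a)$ for large $n$. ∎

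**Corollary 2 (Edge connectivity).** *Fix $d\ge2$, and consider graphs, possibly with parallel edges, that carry independent uniform rank-one weights. The least edge connectivity that guarantees a consensus almost surely is $2d$. The least edge connectivity that guarantees convergence time $M^{O(1)}$ with probability tending to one is $2d+1$.*

*Proof.* In a $\kappa$-edge-connected graph, a partition into $p\ge2$ parts has at least $\kappa p/2$ crossing edges, so $\sigma\ge\kappa/2$. For $\kappa=2d$, apply Lemma 1. For $\kappa=2d+1$, apply Theorem 1 with $\varepsilon=1/(2d)$ and $\beta=1/M$.

A $(2d-1)$-regular, $(2d-1)$-edge-connected graph on $n>2d$ vertices has fewer than $d(n-1)$ edges, so it has $\sigma<d$. Theorem 3 shows that $\kappa=2d$ does not give polynomial time. ∎

Table I collects these results.

**Table I.** Unit scalar weights and random rank-one weights ($d\ge2$ and $K$ fixed).

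| Property | Unit scalar weights | Independent weights of Example 1(a), (b) |
|---|---|---|
| Condition for a consensus | connectedness | $\sigma\ge d$ (almost surely) |
| Time under this condition alone | $O(n^2)$ | can be superpolynomial in (a) and exponential in (b) |
| Time when $\sigma\ge(1+\varepsilon)d$ | $O(n^2)$ | $M^{O(\varepsilon^{-1}\log(dK/\varepsilon))}$ with high probability |
| Edge connectivity ensuring a consensus | $1$ | $2d$ |
| Edge connectivity ensuring polynomial time | $1$ | $2d+1$ |

## V. Applications

### A. Clustered consensus

A subnetwork that satisfies Assumption 1 forms a cluster in polynomial time, even if the whole network is slow or never agrees.

**Corollary 3.** *Let $\mathcal H$ be a fixed subgraph of $\mathcal G$, with $n_{\mathcal H}$ vertices and total capacity $M_{\mathcal H}$, that satisfies Assumption 1. Let the remaining weights be arbitrary positive semidefinite matrices. With probability at least $1-\beta$, every solution of (1) satisfies*

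$$|x_i(t)-x_j(t)|^2\le\frac{n_{\mathcal H}}{t}\Big(\frac{32M_{\mathcal H}^2}{\beta}\Big)^{\alpha}|x(0)-x^*|^2\qquad\text{for all }i,j\in\mathcal H\text{ and }t>0.$$

*Proof.* Since $\lambda\exp(-2\lambda t)\le1/t$ for $\lambda\ge0$, we have $x(t)^TLx(t)\le|x(0)-x^*|^2/t$. Summing along a path in $\mathcal H$ gives

$$|x_i-x_j|^2\le n_{\mathcal H}\sum_{e\in\mathcal H}|x_e|^2\le n_{\mathcal H}\,x^TLx/\gamma_{\mathcal H},$$

where $\gamma_{\mathcal H}$ is the value of $\gamma$ for $\mathcal H$. Apply (10) to $\mathcal H$. ∎

### B. Formations of rigid bodies

Consider $n$ rigid bodies in $\mathbb R^D$, where $D\ge2$, and put $d=D(D+1)/2$. An infinitesimal motion of a body is a field $p\mapsto\Omega p+v$ with $\Omega$ skew-symmetric. We record it as a vector in $\mathbb R^d$, made of $v$ and the entries of $\Omega$ above the diagonal.

Each edge $e$ is a bar joining a point $p$ of one body to a point $q$ of another. If $(\Omega,v)=x_e$ is their relative motion, then half the squared length of the bar changes, up to sign, at the rate

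$$c_e^Tx_e=(p-q)^T(\Omega p+v).$$

The weights $A_e=c_ec_e^T/d$ define a stiffness matrix $L$. Tay's theorem [5] states that a generic framework is infinitesimally rigid, that is, $\lambda_{d+1}>0$, if and only if the bar graph has $d$ edge-disjoint spanning trees. Theorem 1 gives a quantitative version.

**Corollary 4.** *Let all attachment points be independent, with densities at most $\rho$ supported in $[0,1]^D$. Suppose that the bar graph, with unit capacities, has strength at least $(1+\varepsilon)d$, where $0<\varepsilon\le1$. Then (2) holds with probability at least $1-\beta$, with $K$ depending only on $D$ and $\rho$.*

*Proof.* The coordinates of $c_e$ have the forms $p_a-q_a$ and $p_aq_b-p_bq_a$, so $A_e\preceq I_d$. It remains to check Definition 2 with $r=1$. Below, $C$ denotes constants that depend only on $D$ and $\rho$.

Fix a unit vector $(\Omega,v)$, and put $w=\Omega p+v$. Given $p$, the quantity $(p-q)^Tw$ is affine in $q$ with gradient $-w$. Therefore

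$$\mathbb P\big(|(p-q)^Tw|\le t\big)\le Ct\;\mathbb E\,|w|^{-1}.$$

Let $\nu$ be the operator norm of $\Omega$. If $\nu$ is below a small constant depending on $D$, then $|v|\ge1/2$ and $|w|\ge1/4$.

Otherwise, let $\Pi$ project onto an invariant plane on which $\Omega$ is $\nu$ times a rotation. Then $|w|\ge|\Pi w|=\nu|\Pi p-p_0|$ for a fixed point $p_0$ of this plane. The planar vector $\Pi p$ has density at most $C$, and $1/|u|$ is locally integrable in the plane. In both cases $\mathbb E|w|^{-1}\le C$, and Theorem 1 applies. ∎

For example, in $\mathbb R^3$ with $\rho$ fixed, every $13$-edge-connected bar graph has inverse polynomial stiffness with high probability.

## VI. Conclusion

For independent spread weights on an undirected graph, any fixed surplus over $d$ packed spanning trees makes matrix-weighted consensus converge in polynomial time with high probability. Without that surplus, a consensus can be almost sure and yet exponentially slow.

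Several questions remain open. For fixed $d$ and $K\ge128d^3$, our bounds on the exponent differ by a factor of order $\log(1/\varepsilon)$. For uniform weights, we have no matching lower bound on the exponent. In bearing-based formation control, all weights come from one configuration and are dependent, so Theorem 1 does not apply. That setting would need a version of Lemma 4 in which the randomness belongs to the vertices.
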